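# Plausible Deniability as a Contraction: Near-Linear-Time Maximum Likelihood for Multi-Category CDFs at Any Fixed Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetrically censored randomized response (ACRR) collects a sensitive number together with a category label. Recovering their joint distribution leads to the nonparametric maximum likelihood estimator (MLE) for current status data with competing risks, whose likelihood couples all categories. We show that the privacy noise makes this estimator easy to compute. A tuning-free iteration, with one isotonic regression per category in each pass, contracts a Kullback–Leibler divergence by the factor $1-e^{-\epsilon}$ on every data set, up to a chosen tolerance. From $n$ reports, it computes the jointly constrained MLE to log-likelihood accuracy $\delta$ in $O(e^{\epsilon}n\log^2(n/\delta))$ arithmetic operations, for any number of categories. Without privacy noise, the problem for grouped data with polynomially bounded counts and arbitrarily many categories is equivalent to minimum-cost flow, up to logarithmic factors. We also bound the squared Hellinger risk of the computed estimator, without assumptions on smoothness or on the number of categories. For continuous threshold distributions, the bound is minimax among estimators based on ACRR reports, up to a universal constant, for every vector of category frequencies.

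## 1. Introduction

A survey about debt or income often records a second attribute, such as a postal code or an employer. That attribute can take many values, and it can identify the respondent. Hu & Liu (2026) proposed ACRR for this situation. Each respondent receives a random threshold. Someone below it discloses their category with probability $1-e^{-\epsilon}$, and everyone else returns the same censored answer. The disclosure probability does not decrease with the number $K$ of categories, which makes the mechanism attractive for large surveys with fine labels.

The difficulty lies in recovering the distribution. A censored answer carries information about the sum of all $K$ sub-distribution functions, so the likelihood does not separate. Hu and Liu observed running times growing like $n^{1.49}$ already for $K=4$. They therefore averaged fits over subsamples. They also enforced the bound on total probability only after fitting. Their paper leaves open both joint constrained estimation and scalable computation for large $K$ or $n$.

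The computational question is older than ACRR. The same likelihood has been studied in survival analysis since Hudgens et al. (2001) and Jewell et al. (2003). For one category, the pool-adjacent-violators algorithm (PAVA) maximizes it in linear time after sorting. We know of no comparable guarantee for general $K$.

We prove three results.

1. **At a fixed privacy budget, logarithmically many rounds of PAVA suffice** (Theorem 1). The disclosure probability serves as a contraction coefficient. The guarantee holds for every data set and every $K$, and the constraint on total probability is part of the optimization.

2. **Without privacy noise, the problem has the complexity of minimum-cost flow** (Theorem 3). We give reductions in both directions for grouped data with polynomially bounded counts and unrestricted $K$. One direction yields an almost-linear algorithm. The other shows that a PAVA-like running time on all such inputs would solve minimum-cost flow in near-linear time.

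3. **The computed estimator remains statistically optimal as $K$ grows** (Theorem 4). For continuous threshold distributions, its squared Hellinger risk is within a universal factor of the minimax risk from ACRR reports. The competing estimators may know the category frequencies.

### 1.1. Related works

ACRR belongs to the utility-optimized framework of Murakami & Kawamoto (2019). For fixed $K$, Groeneboom et al. (2008a;b) established the cube-root rate and the limit law of the competing-risks MLE, and Hu & Liu (2026) developed the corresponding theory for private reports. The number of categories matters: Maathuis & Wellner (2008) showed that the MLE can be inconsistent with continuous labels. Other mechanisms can achieve faster rates for a single CDF (Liu et al., 2026). We keep the mechanism fixed.

Algorithms for this likelihood include EM (Hudgens et al., 2001), cyclic PAVA (Jewell & Kalbfleisch, 2004), the iterative convex minorant method (Jongbloed, 1998; Groeneboom & Jongbloed, 2014) and geometric programming (Lim et al., 2009). The last of these uses convexity in logarithmic coordinates, as we do. We are not aware of a near-linear worst-case bound for any of them. General interior-point methods can exploit small treewidth (Dong et al., 2021), but the treewidth here can grow with $K$.

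Our decoupling is related to the multinomial–Poisson transformation (Baker, 1994). Measuring progress by the divergence from the optimum goes back to Cover (1984) and Csiszár & Tusnády (1984); see also Lu et al. (2018). The new ingredient is a global contraction whose coefficient depends only on the privacy budget.

Almost-linear algorithms for minimum-cost flow are due to Chen et al. (2022), who also treat convex costs, and to van den Brand et al. (2023). Our passage from convex to linear costs follows the ideas of scaling and iterative refinement (Hochbaum & Shanthikumar, 1990; Adil et al., 2019). The risk bound starts from the convexity argument of van de Geer (1993).

### 1.2. Outline

Section 2 recalls the mechanism and the algorithmic tools. Section 3 defines the estimator and the iteration. Section 4 states the guarantees, and Section 5 explains how to implement a pass. Section 6 discusses limitations. The proofs are in the Appendix.

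## 2. Preliminaries

### 2.1. Asymmetrically Censored Randomized Response

Each of $n$ users holds an independent copy of $(X,Y)$, where $X\in[0,1]$ and $Y$ is a label in $\{1,2,\dots\}$. Write
$$F_k(t)=\mathbb P(X\le t,Y=k),\qquad p_k=\mathbb P(Y=k),\qquad \pi=1-e^{-\epsilon}.$$
A subscript $+$ denotes a sum over labels.

**Definition 1** (Hu & Liu, 2026). Draw $T\sim G$ independently of $(X,Y)$. If $X\le T$, set $A=Y$ with probability $\pi$. In every other case set $A=0$, the censored answer. The ACRR report is $(T,A)$.

Thus $\mathbb P(A=k\mid T=t)=\pi F_k(t)$ for $k\ge1$, and $\mathbb P(A=0\mid T=t)\ge e^{-\epsilon}$. We allow $\epsilon=\infty$, which gives the classical current status model with competing risks.

### 2.2. Isotonic Regression and Network Flows

We count arithmetic operations, comparisons, logarithms and roundings of polynomially bounded numbers at unit cost. The letter $C$ denotes a universal constant that may change from line to line. We use three known facts.

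**(F1)** Let $c_l,v_l>0$ for $l\le r$. The maximizer of $\sum_l(c_l\log y_l-v_ly_l)$ over $0<y_1\le\dots\le y_r$ is the isotonic regression of $c_l/v_l$ with weights $v_l$. PAVA finds it in $O(r)$ operations, and
$$y_r=\max_l\frac{c_l+\dots+c_r}{v_l+\dots+v_r}$$
(Robertson et al., 1988). Zero weights $v_l$ with $l<r$ are allowed, since such a coordinate can be merged with its successor.

**(F2)** On a graph with $s$ arcs and polynomially bounded integer supplies, capacities and costs, an integral minimum-cost flow can be found deterministically in time $s^{1+o(1)}$ (van den Brand et al., 2023).

**(F3)** A fractional flow on $s$ arcs with integer supplies can be rounded, in $O(s\log s)$ time, to an integral flow with the same supplies and no larger cost (Kang & Payor, 2015).

We also use the divergence
$$d(a,b)=a\log(a/b)-a+b,$$
with the usual conventions at zero. It satisfies $d(a,b)\ge(\sqrt a-\sqrt b)^2$ and the log-sum inequality $d(\sum a_j,\sum b_j)\le\sum d(a_j,b_j)$.

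## 3. Methodology

### 3.1. Problem Formulation

Let $t_1<\dots<t_m$ be the distinct thresholds, and let $c_{ji}$ be the number of answers $j$ at $t_i$. A pair $(j,i)$ with $c_{ji}>0$ is a *cell*. The input is the list of the $s\le n$ cells, sorted by threshold. Labels that are never reported receive the estimate zero. In computational statements, $K\le s$ counts the remaining labels.

Call an array $(\phi_{ki})$ *feasible* if it is nonnegative, nondecreasing in $i$, and satisfies $\phi_{+m}\le\pi$. It represents the right-continuous step functions $F^\phi_k$ with $F^\phi_k(t_i)=\phi_{ki}/\pi$, which vanish before $t_1$. With $\phi_{0i}=1-\phi_{+i}$, the log-likelihood is
$$\ell(\phi)=\sum_{\text{cells }(j,i)}c_{ji}\log\phi_{ji}.$$
The constraint $\phi_{+m}\le\pi$ says that $F^\phi_+\le1$, so no capping is needed afterwards.

Let $\mathcal M$ consist of the feasible arrays in which each $\phi_k$ is zero before its first cell, is positive from there on, and changes only at its own cells. Any feasible array of finite log-likelihood can be lowered to a member of $\mathcal M$ without decreasing $\ell$. By compactness and strict concavity, $\ell$ has a unique maximizer $\hat\phi$ in $\mathcal M$. This is the *jointly constrained MLE*.

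**Definition 2.** A *$\delta$-MLE* is an array $\phi\in\mathcal M$ with $\ell(\phi)\ge\ell(\hat\phi)-\delta$.

Here $\ell$ is not divided by $n$, so this is a strong notion of accuracy. Differentiating along segments gives
$$\sum_{\text{cells}}c_{ji}\,\psi_{ji}/\hat\phi_{ji}\le n\qquad\text{for every feasible }\psi.\tag{1}$$
Hence a $\delta$-MLE satisfies $\sum c_{ji}\,d(1,\phi_{ji}/\hat\phi_{ji})\le\delta$. For $\delta\le1$, every cell then has relative error at most $3\sqrt\delta$, and
$$\sum_k\|F^\phi_k-F^{\hat\phi}_k\|_\infty\le3\sqrt\delta.$$

### 3.2. Decoupling the Categories

Only the censored answers and the bound on total mass couple the categories. We replace the first coupling by weights $w_i$ and the second by a price $\lambda>0$. The weights are positive on $\mathcal I=\{i:c_{0i}>0\}$ and zero elsewhere. Category $k$ then maximizes
$$\sum_i\big(c_{ki}\log\phi_{ki}-w_i\phi_{ki}\big)-\lambda\phi_{km}\tag{2}$$
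over nondecreasing sequences that start from zero and jump only at its cells.

This is an instance of (F1). With $C_{ki}=\sum_{l\ge i}c_{kl}$ and $W_i=\sum_{l\ge i}w_l$, the total fitted mass is
$$\Theta(\lambda)=\sum_{k=1}^K\ \max_{i:\,c_{ki}>0}\frac{C_{ki}}{W_i+\lambda}.\tag{3}$$

One can read $w_i$ as an effective number of respondents at $t_i$. The fit predicts that $w_i\phi_{+i}$ of them disclose a label. Adding the observed censored answers gives a new effective number, and the algorithm repeats this update.

---

**Algorithm 1** Reweighted isotonic regression

**Inputs:** The cells, a budget $\epsilon\in(0,\infty]$, and an accuracy $\delta\in(0,1/4]$.

**Output:** A $\delta$-MLE.

**Procedure:** Set $\tau=\delta/(200n^2)$ and $w_i=c_{0i}$. Repeat the following pass.

1. **Price the constraint.** Start from $[a,b]=[0,n/\pi]$ and bisect $\lceil\log_2(n/\tau)\rceil$ times. The midpoint replaces $b$ if $\Theta\le\pi$ there, and replaces $a$ otherwise. Set $\lambda=b$.

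2. **Fit the categories.** Maximize (2) by PAVA for each $k$.

3. **Check the certificate.** Return $\phi$ if
$$\tau+\sum_{i\in\mathcal I}d(c_{0i},w_i\phi_{0i})\le\delta.$$

4. **Reweight.** Replace $w_i$ by $w_i^+=c_{0i}+w_i\phi_{+i}$.

---

## 4. Theoretical properties

For $i\in\mathcal I$ put $\hat w_i=c_{0i}/\hat\phi_{0i}$, and put $\hat w_i=0$ otherwise. Define
$$D(w)=\sum_{i\in\mathcal I}d(\hat w_i,w_i),\qquad \sigma=\min_{i\in\mathcal I}\hat\phi_{0i},\qquad L=\log(200n^3/\delta),$$
with $\sigma=1$ if $\mathcal I$ is empty. Taking $\psi=0$ in (1) gives $\sum_i\hat w_i\le n$. Together with feasibility, this shows that
$$\sigma\ge\max\{e^{-\epsilon},1/n\}.$$

**Theorem 1.** *For every data set, every $K$ and every $\epsilon\in(0,\infty]$, each pass of Algorithm 1 satisfies*
$$D(w^+)\le(1-\sigma)D(w)+\tau\le(1-e^{-\epsilon})D(w)+\tau.\tag{4}$$
*The algorithm returns a $\delta$-MLE within $1+\lceil L/\sigma\rceil$ passes, each taking $O(s+KL)$ operations. For finite $\epsilon$, the total is therefore*
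$$O\big(e^\epsilon L(s+KL)\big),\quad\text{which is }O\big(e^\epsilon n\log^2(n/\delta)\big).$$

For fixed $\epsilon$, inverse-polynomial $\delta$ and $K\le n/\log n$, the total is $O(n\log n)$. This is the order of the cost of sorting the reports.

**Remark 1.** The factor $1-e^{-\epsilon}$ describes real behavior of the iteration. Take one threshold and one label whose observed frequency exceeds $\pi$. With exact pricing, the update is $w^+=c_{01}+\pi w$, so the error in $w$ is multiplied by exactly $\pi$.

The number of passes depends on the fitted quantity $\sigma$. The algorithm is therefore also fast in the usual setting of survival analysis, where a positive fraction of the population outlives the study.

**Corollary 2.** *Let $\epsilon=\infty$, let $G$ be continuous, and suppose there are $K$ labels with $F_+\le1-\eta$ on the support of $G$, where $\eta>0$. Then for $J\ge2/\eta$,*
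$$\mathbb P(1/\sigma\ge J)\le C\eta^{-1}\sqrt{K/J}.$$
*For fixed $K$ and $\eta$ and inverse-polynomial $\delta$, Algorithm 1 thus computes a $\delta$-MLE in $O_p(n\log n)$ operations.*

We next determine the worst-case complexity when $\sigma$ may be small.

**Theorem 3.**

*(a) Let $\epsilon\in[1,\infty]$ and $\delta\le1/4$. A $\delta$-MLE can be computed with $O(L)$ calls to an exact minimum-cost flow algorithm and $O(sL^2)$ further operations. Each call has $O(sL)$ arcs and integer data bounded by $(n/\delta)^{O(1)}$.*

*(b) Consider a feasible minimum-cost flow instance with at most $N\ge2$ nodes and arcs, and integer data bounded by $B\ge1$. In $O(N)$ operations one can construct a data set with $O(N)$ cells and counts at most $(NB)^{O(1)}$, with the following property. For any $\epsilon\ge C\log(NB)$, including $\epsilon=\infty$, any $\frac18$-MLE yields an exact minimum-cost flow in $O(N\log N)$ further operations.*

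Suppose that $n/\delta$ is polynomially bounded in $s$. Part (a), (F2) and Theorem 1 give a deterministic $s^{1+o(1)}$ algorithm uniformly over all budgets. For $\epsilon=\infty$, an $s\,\mathrm{polylog}(s)$ algorithm exists if and only if one exists for minimum-cost flow with polynomially bounded data. At any fixed finite budget, Theorem 1 provides such an algorithm.

Our last result shows that the estimator is worth computing for large $K$. Define
$$H^2(\tilde F,F)=\sum_k\int\Big(\sqrt{\tilde F_k}-\sqrt{F_k}\Big)^2dG,\qquad
\mathcal R(p)=\sum_k\min\Big\{p_k,\ \frac{p_k^{1/3}}{(n\pi)^{2/3}}\Big\}.$$

**Theorem 4.** *Let the label set be finite or countably infinite. For all $n$, $\epsilon$, $G$ and $F$, any measurable $\delta$-MLE $\phi$ with $\delta\le1$ satisfies*
$$\mathbb E\,H^2(F^\phi,F)\le C\,\mathcal R(p).$$
*Conversely, let $G$ be continuous and fix any label distribution $p$. Every estimator $\tilde F$ based on the $n$ ACRR reports satisfies*
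$$\sup_{F:\ F_k(1)=p_k\ \forall k}\mathbb E\,H^2(\tilde F,F)\ge\mathcal R(p)/1024.$$

**Remark 2.** With $K$ labels, $\mathcal R(p)\le(K/(n\pi))^{2/3}$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\sum_k\int|F^\phi_k-F_k|\,dG\le C\Big(\frac{K}{n\pi}\Big)^{1/3}.$$
For this loss, Hu & Liu (2026, Theorem 2) obtain $O_p(\pi^{-1}n^{-1/3})$ at fixed $K$. With infinitely many labels, $\mathcal R(p)\to0$ as $n\pi\to\infty$ for every fixed $p$, by dominated convergence.

## 5. Implementation

A pass never forms the full $K\times m$ array. One sweep computes the tail sums $W_i$. The PAVA weight of a cell is a difference of two tail sums, with $\lambda$ added at the last cell of each category. Step 2 therefore costs $O(s)$ in total. Adding the fitted jumps at each threshold and taking prefix sums gives all $\phi_{+i}$. Steps 3 and 4 thus also cost $O(s)$.

For Step 1, the reciprocal of the $k$th term of (3) is $\min_i(W_i+\lambda)/C_{ki}$. This is a lower envelope of lines with sorted slopes, so it can be built in time linear in the number of cells of $k$. During bisection, keep the pieces of the envelope that meet $[a,b]$. Locate the midpoint by scanning this list from both ends at once. The pieces on one side are then discarded, and the scan costs at most a constant times one plus the number discarded. The whole bisection costs $O(s+KL)$.

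The iteration has no step size or line search, and the stopping rule certifies its output. For example, take $\epsilon=1$, $n=10^6$ and $\delta=10^{-2}$. Theorem 1 guarantees termination within 141 passes for every $K$ and every data set. This figure is a proved bound; we report no timing experiments.

## 6. Conclusion and Future Work

The probability of a censored answer protects respondents, and it also controls the coupling between categories. At a fixed budget, the jointly constrained MLE can therefore be computed in near-linear time for any number of categories. Without that lower bound on censoring, the same likelihood can encode arbitrary minimum-cost flow problems.

Some questions remain. The operation counts in Theorem 1 assume exact arithmetic. The reduction in Theorem 3(b) uses tied thresholds with large counts, so it does not exclude a simple near-linear algorithm for untied data at $\epsilon=\infty$. Theorem 4 concerns a loss summed over categories. It does not bound the uniform error of an individual category, and it does not claim an advantage over fitting the categories separately.

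# A. Proof of main results

## A.1. Proof of Theorem 1

Unmarked sums run over labels $k\ge1$ and thresholds $i$. All members of $\mathcal M$ have the same zero entries, and these are omitted.

**Step 1: two variational inequalities.** By (3), $\lambda\Theta(\lambda)$ is nondecreasing and at most $n$. The bisection therefore maintains $\Theta(b)\le\pi$, and also that $a=0$ or $\Theta(a)>\pi$. Hence $b\Theta(b)\ge a\pi$. At its end, the fit $\phi$ belongs to $\mathcal M$ and
$$\lambda(\pi-\phi_{+m})\le\pi(b-a)\le\tau.$$

The set $\mathcal M$ is closed under entrywise geometric interpolation. Monotonicity and the allowed jump locations are clearly preserved, and the mass constraint follows from the arithmetic–geometric mean inequality.

Let $\psi\in\mathcal M$. Differentiate (2) along $\phi_k^{1-x}\psi_k^x$ at $x=0$ and sum over $k$. Since $y\log(z/y)\le z-y$,
$$\sum(c_{ki}-w_i\phi_{ki})\log\frac{\psi_{ki}}{\phi_{ki}}
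\le\lambda\sum_k\phi_{km}\log\frac{\psi_{km}}{\phi_{km}}
\le\lambda(\pi-\phi_{+m})\le\tau.\tag{5}$$
Differentiating $\ell$ along $\hat\phi^{1-x}\psi^x$ gives
$$\sum(c_{ki}-\hat w_i\hat\phi_{ki})\log\frac{\psi_{ki}}{\hat\phi_{ki}}\le0.\tag{6}$$

**Step 2: contraction.** Put $\rho_{ki}=\log(\hat\phi_{ki}/\phi_{ki})$. Use (6) with $\psi=\phi$, and then (5) with $\psi=\hat\phi$:
$$\sum\hat w_i\hat\phi_{ki}\rho_{ki}
\le\sum c_{ki}\rho_{ki}
\le\tau+\sum w_i\phi_{ki}\rho_{ki}
\le\tau+\sum w_i(\hat\phi_{ki}-\phi_{ki}).\tag{7}$$
Expanding $d$ gives the identity
$$d(\hat w_i\hat\phi_{ki},w_i\phi_{ki})
=\hat\phi_{ki}\,d(\hat w_i,w_i)+\hat w_i\hat\phi_{ki}\rho_{ki}-w_i(\hat\phi_{ki}-\phi_{ki}).$$
Moreover,
$$\hat w_i=c_{0i}+\sum_k\hat w_i\hat\phi_{ki},\qquad w_i^+=c_{0i}+\sum_kw_i\phi_{ki}.$$
The log-sum inequality, the identity and (7) now yield
$$D(w^+)\le\sum d(\hat w_i\hat\phi_{ki},w_i\phi_{ki})
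\le\sum_{i\in\mathcal I}\hat\phi_{+i}\,d(\hat w_i,w_i)+\tau.$$
Since $\hat\phi_{+i}\le1-\sigma$ on $\mathcal I$, this proves (4).

**Step 3: the certificate.** If $\phi_{0i}=0$ for some $i\in\mathcal I$, the certificate is infinite and the algorithm does not stop. Otherwise, (7) gives
$$\begin{aligned}
\ell(\hat\phi)-\ell(\phi)
&\le\tau+\sum_{i\in\mathcal I}\Big\{w_i(\phi_{0i}-\hat\phi_{0i})+c_{0i}\log\frac{\hat\phi_{0i}}{\phi_{0i}}\Big\}\\
&=\tau+\sum_{i\in\mathcal I}\big\{d(c_{0i},w_i\phi_{0i})-d(c_{0i},w_i\hat\phi_{0i})\big\}.
\end{aligned}$$
As $d\ge0$, any returned array is a $\delta$-MLE.

**Step 4: termination.** Initially $D\le\sum_i\hat w_i\log(1/\sigma)\le n^2$. After $t$ updates, (4) gives $D\le e^{-\sigma t}n^2+n\tau$. Since $L=\log(n/\tau)$, both $D(w)$ and $D(w^+)$ are at most $\xi:=2n\tau\le1$ once $t\ge L/\sigma$.

It follows that $\|\sqrt w-\sqrt{w^+}\|_2\le2\sqrt\xi$, and that all coordinates of $\sqrt w$ and $\sqrt{w^+}$ are at most $2\sqrt n$. Thus
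$$\|w-w^+\|_2^2\le64n\xi=128n^2\tau\le1/4.$$
Now $w_i\phi_{0i}=c_{0i}+w_i-w_i^+$, and $d(c,c+x)\le x^2$ for $c\ge1$ and $|x|\le1/2$. The certificate is therefore at most $129n^2\tau\le\delta$, and the algorithm stops. The cost of a pass was established in Section 5. ∎

## A.2. Proof of Corollary 2

The thresholds are almost surely distinct, so $m=n$ and each threshold carries one report. The constraints are linear, so the mass constraint has a Lagrange multiplier $\hat\lambda\ge0$ at $\hat\phi$. Increasing the entries $\hat\phi_{ki}$, $i\ge r$, by a common factor gives
$$C_{kr}\le\sum_{i\ge r}\hat w_i\hat\phi_{ki}+\hat\lambda\hat\phi_{km}\tag{8}$$
at each cell $(k,r)$. The inequality extends to every $r$ by passing to the next cell of $k$. Equality holds where $\hat\phi_k$ jumps, because the factor can then also be decreased.

Put $\Lambda_r=\hat\lambda+\sum_{i\ge r}\hat w_i$. Sum (8) over $k$ and add $c_{0i}=\hat w_i\hat\phi_{0i}$ for $i\ge r$. This gives $\Lambda_r\ge n-r+1$.

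Suppose $1/\sigma\ge J$, and let $i^*=\max\mathcal I$. Then $\hat w_{i^*}=1/\sigma\ge J$. If $\hat\phi_{ki^*}>0$, let $r\le i^*$ be the last jump of $\hat\phi_k$ up to $i^*$. Equality in (8) yields
$$\hat\phi_{ki^*}\le\frac{C_{kr}}{\Lambda_r}\le\frac{C_{kr}}{\max\{n-r+1,J\}}.$$

Let $q_k$ be the supremum of $F_k$ on the support of $G$, so that $\sum_kq_k\le1-\eta$. Condition on the thresholds. The number of answers $k$ among the last $j$ reports is at most $jq_k+M_k(j)$, where $M_k$ is a martingale with $\mathbb EM_k(j)^2\le jq_k$. Hence
$$\hat\phi_{ki^*}\le q_k+\Xi_k,\qquad \Xi_k=\max_j\frac{|M_k(j)|}{\max\{j,J\}}.$$
Doob's inequality on dyadic ranges of $j$ gives $\mathbb E\Xi_k\le C\sqrt{q_k/J}$.

Since $\hat\phi_{+i^*}=1-\sigma\ge1-\eta/2$, we must have $\sum_k\Xi_k\ge\eta/2$. Markov's inequality and $\sum_k\sqrt{q_k}\le\sqrt K$ prove the probability bound. The running time follows from Theorem 1. ∎

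## A.3. Proof of Theorem 3(a)

**Step 1: the network.** Create nodes $h_1,\dots,h_m$, a sink $h_{m+1}$, and a node for each cell $(k,i)$ with $k\ge1$. Send one unit from $h_1$ to the sink along the following arcs.

- The arc $h_i\to h_{i+1}$ carries $\phi_{0i}$.
- The arc $h_i\to(k,i)$ carries the jump of $\phi_k$ at $i$.
- The arc from $(k,i)$ to the next cell of $k$, or to the sink if there is none, carries $\phi_{ki}$.

There are at most $3s$ arcs. Nonnegative flows with at least $e^{-\epsilon}$ on $h_m\to h_{m+1}$ correspond exactly to the closure of $\mathcal M$. The objective $-\ell$ is a sum of convex arc costs, one for each cell.

**Step 2: discretization.** Let $Q=\lceil8n^3/\delta\rceil$. Taking $\psi_k\equiv\pi$ in (1) shows that $\hat\phi_{ki}\ge\pi/n\ge1/(2n)$ at every label cell.

Round all jumps of $\hat\phi$ down to multiples of $1/Q$. Feasibility is preserved, and no $\phi_{0i}$ decreases. Each label cell is multiplied by at least $1-2n^2/Q$. The loss in $\ell$ is therefore at most $4n^3/Q\le\delta/2$.

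Now consider integral flows $y=Q\phi$. Require at least one unit on the arc of each cell, and at least $\lceil Qe^{-\epsilon}\rceil$ units on $h_m\to h_{m+1}$. For an arc $e$ with count $c_e>0$, let $f_e(1)=0$, and let $f_e$ have slope
$$-\lfloor Q^2c_e\log(1+1/j)\rfloor\quad\text{on }[j,j+1].$$
On the other arcs let $f_e=0$. These functions are convex. For $c_e>0$ they satisfy $0\le f_e(y)+Q^2c_e\log y\le Q$ at the integers $1\le y\le Q$. A minimizer of $f=\sum_ef_e$ thus loses at most a further $s/Q\le\delta/2$, and is a $\delta$-MLE.

**Step 3: halving the gap.** Start with one unit at the first cell of each label and all other flow on the arcs $h_i\to h_{i+1}$. This flow is feasible.

Given a feasible integral flow $y$, put $r_e(z)=f_e(y_e+z)-f_e(y_e)$ on the allowed range of $z$. Let $\bar r_e$ be piecewise linear on that range, with $\bar r_e(0)=0$ and knots at $0,\pm1,\pm2,\pm4,\dots$. On each piece, give it the slope of $r_e$ on the unit segment of that piece farthest from zero. Then $\bar r_e$ is convex, and comparing slopes gives
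$$r_e(z)\le\bar r_e(z),\qquad \bar r_e(z/2)\le r_e(z)/2.$$

Minimizing $\sum_e\bar r_e(z_e)$ over circulations is a linear minimum-cost flow problem with one arc per piece. It has $O(s\log Q)$ arcs and integer data bounded by $Q^{O(1)}$. Let $z$ be an integral solution, and let $y^*$ minimize $f$. The fractional circulation $(y^*-y)/2$ is a competitor, so
$$f(y+z)-f(y)\le\sum_e\bar r_e(z_e)\le\tfrac12\{f(y^*)-f(y)\}.$$
Each call thus halves the optimality gap. The gap is an integer that is initially at most $Q^2n\log Q$, so it vanishes after $O(\log Q)=O(L)$ calls. ∎

## A.4. Proof of Theorem 3(b)

A standard linear-size transformation turns minimum-cost flow into an uncapacitated transportation problem (Ahuja et al., 1993, Section 2.4). Adding a constant to all its costs makes them nonnegative.

We may therefore start from sources $i=1,\dots,q$ with integer supplies $a_i\ge0$, and sinks $k=1,\dots,K$ with integer demands $b_k\ge0$. Both sum to some $S\ge1$. The edges $(k,i)\in E$ have integer costs $0\le\gamma_{ki}\le\Gamma$. Let OPT be the optimal cost.

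**Step 1: the data set.** Set
$$J=S\Gamma+1,\qquad\zeta=\frac1{16(K+q)J},\qquad v=\frac{9J(S+1)}{\zeta^2},$$
$$R=4qvS^2,\qquad V=v(R+S),\qquad Z=KR+S+1.$$
All of these except $\zeta$ are integers bounded by $(NB)^{O(1)}$. We assume $\epsilon\ge\log Z$.

Use thresholds indexed by $0,\dots,q+1$. The censored answer has a cell at each of them. Label $k$ has cells at $0$, at $q+1$, and at each $i$ with $(k,i)\in E$. Put $\gamma_{k0}=\gamma_{k,q+1}=a_{q+1}=0$. On the cells, define
$$U_{00}=2V+qv,\qquad U_{0i}=V+(q+1-i)v\quad(i\ge1),\qquad U_{ki}=U_{0i}-\gamma_{ki}.$$
Let $v_{ji}$ be $U_{ji}$ minus the value of $U$ at the next cell of $j$, where the value after the last cell is zero. Each $v_{ji}$ is a positive integer, since $v>\Gamma$.

Define targets
$$\bar y_{0i}=1+\sum_{l>i}a_l,\qquad\bar y_{ki}=R\quad(i\le q),\qquad\bar y_{k,q+1}=R+b_k.$$
The counts are $c_{ji}=v_{ji}\bar y_{ji}$.

**Step 2: the likelihood as a penalized cost.** For $\phi\in\mathcal M$, put $y=Z\phi$ and let $x_{ki}$ be the jumps of $y_k$. Summation by parts gives
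$$\sum_iv_{ki}y_{ki}=\sum_iU_{ki}x_{ki},\qquad
\sum_iv_{0i}y_{0i}=U_{00}Z-\sum_{k,i}U_{0i}x_{ki},$$
where the sums run over cells. Hence $\sum v_{ji}y_{ji}=U_{00}Z-\sum\gamma_{ki}x_{ki}$. Up to an additive constant, $-\ell(\phi)$ therefore equals
$$\mathcal J(\phi)=\sum_{(k,i)\in E}\gamma_{ki}x_{ki}+\sum_{\text{cells}}v_{ji}\,d(\bar y_{ji},y_{ji}).$$

Extend an optimal transportation plan by $x_{k0}=R$ and $x_{k,q+1}=0$. The resulting array lies in $\mathcal M$, because $e^{-\epsilon}\le1/Z$. It meets all targets outside $E$.

On $E$ it has $d(R,y_{ki})\le b_k^2/(2R)$, and the coefficients $v_{ki}$ of each label sum there to at most $qv$. Its penalty is thus at most $qvS^2/(2R)=1/8$. Consequently every $\frac18$-MLE satisfies
$$\mathcal J(\phi)\le\mathrm{OPT}+1/4\le J.\tag{9}$$

**Step 3: recovering the flow.** Every cell outside $E$ has $v_{ji}\ge v\ge J$ and $\bar y_{ji}/v_{ji}\le(S+1)/v$. By (9) and $d(a,b)\ge(\sqrt a-\sqrt b)^2$, such a cell satisfies
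$$|y_{ji}-\bar y_{ji}|\le3\sqrt{J\bar y_{ji}/v_{ji}}\le\zeta.$$
For $1\le i\le q+1$, the row sum $\sum_kx_{ki}=y_{0,i-1}-y_{0i}$ is then within $2\zeta$ of $a_i$. The column sum
$$\sum_{i=1}^qx_{ki}=y_{k,q+1}-y_{k0}-x_{k,q+1}$$
is within $4\zeta$ of $b_k$.

Add a new node, joined in both directions to every source and sink by arcs of cost $J$. Route the discrepancies through it. This costs at most $4\zeta(K+q)J=1/4$, and gives a feasible fractional flow of cost at most $\mathrm{OPT}+1/2$.

By (F3), we obtain an integral flow of cost at most OPT. It uses no new arc, since costs are nonnegative and $J>\mathrm{OPT}$. It is therefore an optimal transportation plan. ∎

## A.5. Proof of Theorem 4

Let $P$ be the law of a report and $P_n$ the empirical law. We first bound the contribution of a single answer.

**Lemma 1.** *Let $\mathcal F$ have an envelope $E\le1$ with $PE\le u$. Suppose that $\log N_{[\,]}(x,\mathcal F,L_2(P))\le C\sqrt u/x$ for all $x>0$. Then*
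$$\mathbb E\sup_{f\in\mathcal F}\Big\{(P_n-P)f-\tfrac14Pf^2\Big\}\le C\,h(u),\qquad h(u):=\min\{u,u^{1/3}n^{-2/3}\}.$$

*Proof.* The envelope gives the bound $2u$, which suffices if $nu\le1$. Otherwise put $a=u^{1/6}n^{-1/3}$, so that $\sqrt u/a=na^2\ge1$. For $0\le l\le l^*:=\lceil\log_2(na^2)\rceil$, let
$$S_l=\sup\{|(P_n-P)f|:f\in\mathcal F,\ Pf^2\le4^la^2\}.$$
The last of these classes is all of $\mathcal F$.

The bracketing integral at radius $x=2^la$ is at most $I=Cu^{1/4}x^{1/2}$. The maximal inequality of van der Vaart & Wellner (1996, Lemma 3.4.2) gives
$$\mathbb ES_l\le C\Big(\frac I{\sqrt n}+\frac{I^2}{nx^2}\Big)\le C2^{l/2}a^2.$$
The variance bound for suprema of bounded empirical processes (Boucheron et al., 2013, Chapter 11) gives $\operatorname{Var}S_l\le C(4^la^2+\mathbb ES_l)/n$.

Splitting $\mathcal F$ into shells bounds the supremum in the lemma by
$$S_0+\sum_{l=1}^{l^*}(S_l-4^{l-2}a^2)_+\le S_0+\sum_{l=1}^{l^*}\frac{S_l^2}{4^{l-1}a^2}.$$
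The expectation of the right side is at most $C(a^2+l^*/n)\le Ca^2$. ∎

**Upper bound.** If $n\pi<1$, then $\mathcal R(p)=1$ and $H^2\le2$. Assume from now on that $n\pi\ge1$.

Put $\theta_k=\pi F_k$ and $\theta_0=1-\theta_+$, and regard the $\phi_j$ as step functions. With $0/0=0$, define
$$r_j=\frac{\phi_j-\theta_j}{\phi_j+\theta_j},\qquad f_j(t,a)=\mathbf 1\{a=j\}r_j(t),\qquad
\mathcal V=\sum_{j\ge0}\int r_j^2(\phi_j+\theta_j)\,dG.$$
Then $\mathcal V\ge\sum_jPf_j^2$ and $\mathcal V\ge\pi H^2(F^\phi,F)$. Since $\sum_j(\phi_j-\theta_j)=0$, we also have $\sum_jPf_j=-\mathcal V/2$.

The array $(\phi+\theta)/2$ is feasible, and $\log(1+r)\le r$. Therefore
$$n\sum_jP_nf_j\ge\ell(\phi)-\ell\big((\phi+\theta)/2\big)\ge-\delta.$$
Combining these facts gives
$$\frac{\mathcal V}4\le\frac\delta n+\sum_{j\ge0}\Big\{(P_n-P)f_j-\frac14Pf_j^2\Big\}.\tag{10}$$
We bound each term by its supremum over monotone $\phi_j$.

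For a label $k$ with $p_k>0$, take $u=\pi p_k$ and the envelope $\mathbf 1\{a=k\}$. The function $z=\sqrt{\phi_k/(\phi_k+u)}$ is monotone, with values in $[0,1]$. Where $\vartheta=\theta_k/u\in(0,1]$,
$$r_k=\frac{2z^2}{\vartheta+(1-\vartheta)z^2}-1,\qquad
0\le\frac{\partial r_k}{\partial z}=\frac{4z\vartheta}{\{\vartheta+(1-\vartheta)z^2\}^2}\le\frac4{\sqrt\vartheta}.$$
The last inequality holds because the expression in braces is at least $\max\{\vartheta,z^2\}$.

A bracket of $L_2(G)$ size $x$ for $z$ thus gives a bracket of $L_2(P)$ size at most $4\sqrt u\,x$ for $f_k$. Monotone functions into $[0,1]$ have bracketing entropy at most $C/x$ (van der Vaart & Wellner, 1996, Theorem 2.7.5). By Lemma 1, the $k$th term of (10) has expectation at most $Ch(\pi p_k)$.

For $j=0$ and $\pi>1/2$, the same argument applies with $u=1\le2\pi$. For $\pi\le1/2$, both $\phi_0$ and $\theta_0$ lie in $[1-\pi,1]$. Then $|r_0|\le\pi$, and $r_0$ is increasing and 2-Lipschitz in $\phi_0$, so Lemma 1 applies with $u=\pi$. In both cases the expectation is at most $Ch(\pi)$.

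The function $h$ is concave with $h(0)=0$, so $1/n\le h(\pi)\le\sum_kh(\pi p_k)$. Taking expectations in (10) gives
$$\pi\,\mathbb EH^2(F^\phi,F)\le C\sum_kh(\pi p_k)=C\pi\,\mathcal R(p).$$

**Lower bound.** We use Assouad's method. For each $k$ with $p_k>0$, let $M_k=\lceil(n\pi p_k)^{1/3}\rceil$. Divide $[0,1)$ into $M_k$ intervals of equal $G$-measure.

Given $Y=k$, let $X$ have mass $1/4$ at $0$ and mass $1/2$ at $1$. For the $l$th interval, place an additional mass $1/(4M_k)$ at its left endpoint if $\omega_{kl}=1$, and at its right endpoint if $\omega_{kl}=0$. On that interval,
$$F_k=p_k\Big(\frac14+\frac{l-1+\omega_{kl}}{4M_k}\Big)\in\Big[\frac{p_k}4,\frac{p_k}2\Big].$$
In particular, $\theta_0\ge1/2$ on $[0,1)$.

Flipping $\omega_{kl}$ changes only $F_k$, and only on that interval. The chi-square divergence between the two laws of a report is at most
$$\frac1{M_k}\Big(\frac{\pi p_k}{4M_k}\Big)^2\Big(\frac4{\pi p_k}+2\Big)\le\frac3{8n}.$$
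The two sample laws thus have Kullback–Leibler divergence at most $3/8$, and total variation distance at most $1/2$. The squared $L_2(G)$ distance between the two versions of $\sqrt{F_k}$ is at least $p_k/(32M_k^3)$.

Take the bits to be independent and uniform, and condition on all but $\omega_{kl}$. Any estimator then has expected loss at least $p_k/(256M_k^3)$ on the corresponding interval. Summing over $k$ and $l$, and using $M_k\le2\max\{1,(n\pi p_k)^{1/3}\}$, bounds the Bayes risk below by
$$\sum_k\frac{p_k}{256M_k^2}\ge\frac{\mathcal R(p)}{1024}.\qquad∎$$
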